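\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bd}{\bm{\delta}}

\begin{document}
\title{An Alignment Approach to Robust Estimation from Ordered Data under Sorted Cellwise and Casewise Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

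\begin{abstract}
Composite divergences resist cellwise outliers because a bad cell enters few components. For ordered data, however, a contaminated row is sorted again, and one bad cell can change the rank of every good one. We determine what can still be estimated in the $d$-dimensional ordered gamma model when a fraction $\epsilon$ of the cells and of the rows is contaminated and the rows are then sorted.

Without sorting, every parameter can be estimated with bias $O(\epsilon)$. With sorting, the minimax bias is, up to powers of $\log(1/\epsilon)$, equal to $\min(1,\epsilon d)$ for a single shape parameter and to $\epsilon$ for the common rate. For the sequence of shapes, measured in edit distance, it is $\sqrt\epsilon$ in all large dimensions. Thus sorting destroys more than the labels, but the further loss does not grow with $d$.

The last two rates are attained, without knowledge of $\epsilon$, by a composite density power divergence estimator that aligns each row with the model. Fixed components do not suffice: for every $\epsilon>0$, widely separated parameters can produce contaminated distributions whose margins of any fixed order are asymptotically indistinguishable.
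\end{abstract}

\section{Introduction}

Many multivariate observations are increasing lists, such as the leading finishing times in a race or the successive failure times of a machine. In the ordered gamma model of \citet{BR16}, the gaps in such a list are independent gamma variables with shapes $\delta_1,\ldots,\delta_d$ and a common rate $\lambda$. \citet{GAB26} use this model as the main non-elliptical application of their composite density power divergence (CDPD), which sums the density power divergences (DPD) of \citet{BHHJ98} over all bivariate margins.

The case for small components is a simple count. If cells are contaminated independently with probability $\epsilon$, a row is clean with probability $(1-\epsilon)^d$, while a pair is clean with probability $(1-\epsilon)^2$ \citep{AVYZ09}. Pairwise methods can therefore have an entrywise bias of order $\epsilon$ in every dimension; see \citet{LT18} for Gaussian covariances and \citet{HRR26} for a review.

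Ordered data add one more step. A corrupted list need not be increasing, so \citet{GAB26} sort each contaminated row, both in their simulations and in their analysis of race times. This is realistic, since such lists are stored in order. But the count above then fails, because the clean cells no longer sit in their own columns.

We know of no theory for this form of contamination. Treating every affected row as an outlier gives a bias of order $\epsilon d$, which is uninformative once $\epsilon d$ is of order one. The closest analysis in robust statistics is that of \citet{T26}, where outliers spread through log-ratio transformations. Insertions and deletions are central to sequence alignment and profile hidden Markov models \citep{NW70,K94}, and to exact and approximate trace reconstruction \citep{BKKM04,DRRS21}. Trace reconstruction typically concerns a fixed string sent through a known random channel. Here each row is a new random vector and the inserted values are arbitrary. We ask: \emph{which parameters survive cellwise contamination followed by sorting, how accurately can they be estimated, and can a composite divergence find them?}

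Our answers are as follows.
\begin{enumerate}
\item[(i)] We introduce an aligned CDPD estimator. Its bias is $O(\sqrt{\epsilon\log(1/\epsilon)})$ for the shape sequence in edit distance and $O(\epsilon\log(1/\epsilon))$ for $\lambda$. Neither these bounds nor the number of rows needed to reach them grows with $d$.
\item[(ii)] Both bounds are minimax optimal in large dimensions, up to logarithmic factors. In particular, sorting raises the bias for the shapes from $\epsilon$ to about $\sqrt\epsilon$ even when errors in their labels are forgiven. For a single labelled shape, no estimator improves on the casewise bound by more than a logarithmic factor.
\item[(iii)] Margins of fixed order lose the information used in (i). They cannot separate certain shape sequences at constant edit distance. When the shapes are unbounded, they cannot separate rates with an arbitrarily large ratio, although the joint distribution determines $\lambda$ up to a dimension-free factor for every $\epsilon<1/2$.
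\end{enumerate}

The main step is the $\sqrt\epsilon$ lower bound. It uses the unpredictable paths of \citet{BPP98} and \citet{HM98}, which \citet{ACHZ08} applied in second-moment lower bounds for detection. We combine them with the transportation inequality of \citet{M86} to make two different gamma models share almost all of their points. The upper bound uses complexity penalization in the manner of \citet{BBM99}.

Section~\ref{S:method} defines the contamination model and the estimator. Section~\ref{S:theory} states the results, and Section~\ref{S:disc} discusses what remains open. The proofs are in Appendix~\ref{S:proofs}.

\section{The Minimum Aligned Composite DPD Estimation}\label{S:method}

\subsection{Model Set-up and Sorted Contamination}

Let $d\ge2$ and $\bt=(\bd,\lambda)\in(0,\infty)^{d+1}$. Under $P_{\bt}$ we have $X_j=W_1+\cdots+W_j$, where the gaps $W_j$ are independent gamma variables with shape $\delta_j$ and rate $\lambda$. We write $\vartheta_j=(\delta_j,\lambda)$, and often regard $\bm X$ as a set of $d$ points.

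Let $B\subset\{1,\ldots,d\}$ contain each index independently with probability $\epsilon$, independently of $\bm X$. The cells in $B$ are replaced by nonnegative values, which may depend on $\bm X$, on $B$ and on further randomness. The row is then sorted. Equivalently, we observe a random vector $\bm Y$ in $\mathcal O_d=\{0\le y_1\le\cdots\le y_d\}$ whose entries include all the \emph{retained} points $X_j$, $j\notin B$. Let $\mathcal C_\epsilon(\bt)$ be the set of possible laws of $\bm Y$. It includes the mechanism of \citet{GAB26}, who multiply the selected cells by random factors. Adding casewise outliers gives the neighbourhood
\[
\mathcal N_\epsilon(\bt)=\{(1-\epsilon)G+\epsilon H:\ G\in\mathcal C_\epsilon(\bt),\ H\text{ any law on }\mathcal O_d\}.
\]

\subsection{The Aligned CDPD and its Minimization}

An \emph{alignment} is a set $a\subset\{1,\ldots,d\}^2$ of pairs that increase strictly in both coordinates. The edit distance between two shape sequences is
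\[
\ed(\bd,\bd')=\frac1d\min_a\Big\{\sum_{(i,j)\in a}|\delta_i-\delta'_j|+d-|a|\Big\}\le 1 .
\]
Composing alignments shows that it satisfies the triangle inequality.

Our components are the single gaps. For $\vartheta=(\delta,\lambda)$, let $g_\vartheta(w)=(\lambda w)^\delta e^{-\lambda w}/\Gamma(\delta)$ be the gamma density with respect to $dw/w$. Given $\beta>0$, the associated DPD loss is
\[
V(w|\vartheta)=\int_0^\infty g_\vartheta^{1+\beta}(u)\frac{du}{u}-\Big(1+\frac1\beta\Big)g_\vartheta^\beta(w),\qquad w\ge0 .
\]
The measure $dw/w$ keeps the loss bounded near ties. With Lebesgue measure it would be unbounded for $\delta<1$.

Suppose that $n$ sorted rows are observed, with gaps $\widetilde W_{ti}=Y_{ti}-Y_{t,i-1}$ and $Y_{t0}=0$. Put $N=nd$. A list $\bm a=(a_1,\ldots,a_n)$ of alignments has \emph{defect} $m(\bm a)=N-\sum_t|a_t|$. Let $\pen(m)=m\log(eN/m)$, with $\pen(0)=0$. The \emph{minimum aligned CDPD estimator} $\widehat\bt=(\widehat\bd,\widehat\lambda)$ is obtained by minimizing
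\begin{equation}\label{E:obj}
\sum_{t=1}^n\sum_{(i,j)\in a_t}V(\widetilde W_{ti}|\vartheta_j)+\Lambda\pen(m(\bm a))
\end{equation}
over $\bt$ and $\bm a$, where $\Lambda>0$ is a constant. Forcing $m(\bm a)=0$ gives an ordinary CDPD with fixed components.

\begin{remark}[Computation]
For fixed $\bt$, dynamic programming finds the best alignment of each size in each row, and then the best allocation of the defect among the rows. The profiled criterion can thus be evaluated in polynomial time. For fixed $\bm a$ and $\lambda$, \eqref{E:obj} splits into $d$ univariate problems. Our guarantees concern global minimizers, and we do not claim that alternating these steps finds one.\qed
\end{remark}

\subsection{Illustrative Examples}

\begin{example}[Shifted Ranks]
Replace the selected cells by zero. After sorting, $(Y_j,Y_k)=(X_j,X_k)$ for $j<k$ only if none of the cells $j,\ldots,d$ was selected. For $d=9$, $\epsilon=0.1$ and $j=1$, this has probability $0.39$. Without sorting the probability is $0.81$.\qed
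\end{example}

\begin{example}[Poisson Arrivals]\label{X:pois}
If $\bd=\bm1$, then $\bm X$ consists of the first $d$ points of a Poisson process of rate $\lambda$. Deleting each point of the whole process with probability $\epsilon$ leaves a Poisson process of rate $(1-\epsilon)\lambda$. Its first $d$ points include all retained points of $\bm X$. Hence $P_{(\bm1,(1-\epsilon)\lambda)}\in\mathcal C_\epsilon(\bm1,\lambda)$.\qed
\end{example}

\section{Theoretical Properties}\label{S:theory}

\subsection{Notation and Assumptions}

We write $\TV$, $\KL$ and $\chi^2$ for the total variation distance and the Kullback--Leibler and chi-squared divergences. Let $\Theta_A=[1/A,A]^{d+1}$. The following assumption is in force in Sections~\ref{S:finite} and~\ref{S:minimax}.

\begin{assumption}\label{A:box}
For a fixed $A\ge3$, the true parameter lies in $\Theta_A$, and \eqref{E:obj} is minimized over $\Theta_{2A}$.
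\end{assumption}

No smoothness or monotonicity of $j\mapsto\delta_j$ is assumed. Unless stated otherwise, $c,C,\epsilon_0$ are positive constants depending at most on $A$, $\beta$ and $\Lambda$.

\subsection{Finite-Sample Properties}\label{S:finite}

The upper bound holds against an adversary who also chooses the cells. It therefore covers cellwise and casewise contamination together.

\begin{theorem}\label{T:est}
There is $\Lambda_0=\Lambda_0(A,\beta)$ such that the following holds for every $\Lambda\ge\Lambda_0$, $\epsilon\in[0,1]$ and $x\ge1$. Draw $n$ independent rows from $P_{\bt}$. Let at most $\epsilon nd$ cells be replaced, with full knowledge of the sample, and let each row be sorted. With probability at least $1-4e^{-x}$, every minimizer of \eqref{E:obj} satisfies
\[
\ed(\widehat\bd,\bd)\le C\sqrt\rho,\qquad |\widehat\lambda-\lambda|\le C\Big(\rho+\sqrt{\frac{x}{nd}}\Big),
\]
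where
\[
\rho=\epsilon\log\frac e\epsilon+\frac{\log(en)}n+\frac x{nd}.
\]
\end{theorem}

The estimator does not use $\epsilon$, and it is consistent at the model.

\subsection{Robustness: Minimax Bias}\label{S:minimax}

For a loss $L$, the minimax bias is
\[
\inf_{\bm T}\ \sup_{\bt\in\Theta_A}\ \sup_{G\in\mathcal N_\epsilon(\bt)}L(\bm T(G),\bt),
\]
where $\bm T$ ranges over all functionals and may depend on $\epsilon$. We denote it by $\mathcal B_j$, $\mathcal B_{\rm ed}$ and $\mathcal B_\lambda$ for the losses $|\delta_j-\delta_j'|$, $\ed(\bd,\bd')$ and $|\lambda-\lambda'|$, respectively.

\begin{theorem}\label{T:minimax}
For $0<\epsilon\le\epsilon_0$, $d\ge2$ and $1\le j\le d$,
\begin{align}
c\,\frac{\min(1,\epsilon d)}{\log(1/\epsilon)}&\le\mathcal B_j\le C\min(1,\epsilon d),\label{E:a}\\
c\,\frac{\sqrt\epsilon}{\log(1/\epsilon)}&\le\mathcal B_{\rm ed}\le C\sqrt{\epsilon\log(1/\epsilon)},\label{E:b}\\
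\frac\epsilon2&\le\mathcal B_\lambda\le C\epsilon\log(1/\epsilon),\label{E:c}
\end{align}
where the lower bound in \eqref{E:b} is asserted for $d\ge\epsilon^{-4}$.
\end{theorem}

Each lower bound comes from one distribution lying in two neighbourhoods, so it applies to all estimators at all sample sizes.

\begin{remark}[The loss is due to sorting]
Keep the same contamination but omit the sorting. Then $Y_j-Y_{j-1}=W_j$ with probability at least $1-3\epsilon$. By \eqref{E:tv} below, this single component determines $(\delta_j,\lambda)$ to within $C\epsilon$. All three minimax biases are then $O(\epsilon)$.\qed
\end{remark}

\begin{remark}[More than the labels is lost]
The pair used in \eqref{E:b} consists of the Poisson model $\bd=\bm1$ and a model in which a fixed proportion of the shapes equal $1\pm\eta$, with $\eta$ of order $\sqrt\epsilon/\log(1/\epsilon)$. The lower bound would therefore persist if the loss allowed arbitrary permutations of the shapes.\qed
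\end{remark}

\subsection{The Limits of Fixed Components}

Fix $k\ge1$. For each $d$, let nonnegative weights $w_S$ with sum one be specified on the sets $S\subset\{1,\ldots,d\}$ of size at most $k$. A composite criterion uses $G$ only through its margins $G_S$. We compare margins by
\[
\Delta_w(G,G')=\sum_Sw_S\TV(G_S,G'_S).
\]

\begin{theorem}\label{T:comp}
Fix $\epsilon\in(0,1/2)$, $k$, $\kappa>1$ and the weights. In each of the following cases there are parameters $\bt,\bt'$ and laws $G\in\mathcal C_\epsilon(\bt)$, $G'\in\mathcal C_\epsilon(\bt')$, defined for all large $d$, such that $\Delta_w(G,G')\to0$ as $d\to\infty$:
\begin{enumerate}
\item[(a)] $\bt,\bt'\in\Theta_3$ and $\ed(\bd,\bd')\ge1/20$;
\item[(b)] $\lambda=1$, $\lambda'=\kappa$, and all shapes are at least one.
\end{enumerate}
\end{theorem}

Consider a criterion $M(\bt|G)=\sum_Sw_S\E_G[\ell_S(\bm Y_S|\bt)]$ with $0\le\ell_S\le1$. Any composite criterion with bounded losses can be put in this form by rescaling. Its values at $G$ and $G'$ differ by at most $\Delta_w(G,G')$, uniformly in the parameter. This has the following consequence for its minimizers.

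\begin{corollary}\label{C:comp}
Let $\bm T(G)$ minimize $M(\cdot|G)$ over a set containing $\Theta_3$. Suppose that on this set
\[
M(\bt_2|P_{\bt_1})-M(\bt_1|P_{\bt_1})\ge\omega(\ed(\bd_1,\bd_2)),
\]
where $\omega$ is nondecreasing, positive on $(0,1]$ and free of $d$. Then, for every $\epsilon\in(0,1/2)$, the maximum bias of $\bm T$ in edit distance over $\Theta_3$ is at least $1/40-o(1)$ as $d\to\infty$.
\end{corollary}

Without sorting, each margin moves by at most $(k+1)\epsilon$, and the same hypothesis gives $\omega(\text{bias})\le2(k+1)\epsilon$. Thus the usual condition for dimension-free robustness of a composite estimator implies its failure after sorting. We do not assert that the equally weighted pairwise CDPD satisfies this condition.

Case (b) of Theorem~\ref{T:comp} uses unbounded shapes. The joint distribution remains informative in that setting too.

\begin{proposition}\label{P:half}
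Let $\epsilon<1/2$ and $d\ge d_0(\epsilon)$. If all shapes of $\bt$ and $\bt'$ are at least one and $\mathcal N_\epsilon(\bt)\cap\mathcal N_\epsilon(\bt')\neq\emptyset$, then
\[
|\log(\lambda/\lambda')|\le\frac{22}{1-2\epsilon}.
\]
\end{proposition}

At $\epsilon=1/2$ any two neighbourhoods meet, so this range of $\epsilon$ cannot be enlarged.

\section{Discussion and Future Directions}\label{S:disc}

After sorting, a cellwise outlier acts as one deletion and one insertion. The effect is limited when $\epsilon d$ is small, and nothing here contradicts the experiments of \citet{GAB26}, which use $d\le10$. For long lists, the estimable objects are the rate and the shape sequence up to alignment. A composite DPD estimates both at nearly the optimal rate once its components are allowed to move with the data.

Several questions remain. First, \eqref{E:a}--\eqref{E:c} leave logarithmic gaps, and we have not determined how $\mathcal B_{\rm ed}$ grows with $d$ before it reaches the square-root regime.

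Second, our lower bounds use replacement values that depend on the whole row. Smaller biases may be possible when these values are independent of the clean data.

Third, Theorem~\ref{T:comp} gives margins that are close, not equal. It does not exclude functionals that exploit vanishingly small differences between them.

Finally, practical use of \eqref{E:obj} requires a calibrated value of $\Lambda$ and an algorithm with guarantees. We have not carried out a numerical study.

\appendix
\section{Proof of Results}\label{S:proofs}

\subsection{Preliminaries}

On $[0,\infty)\times[1/(2A),2A]^2$, the loss $V$ and its first three derivatives in $\vartheta$ are bounded. The function
\[
D(\vartheta,\vartheta')=\E_\vartheta[V(W|\vartheta')-V(W|\vartheta)]
\]
is a DPD, so it is positive off the diagonal. On the diagonal its gradient in $\vartheta'$ vanishes and its Hessian is $J(\vartheta)=(1+\beta)\int uu^\top g_\vartheta^{1+\beta}\,dw/w$, where $u$ is the score. The two scores are linearly independent, so $J$ is positive definite. By compactness,
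\begin{equation}\label{E:quad}
D(\vartheta,\vartheta')\ge c_0|\vartheta-\vartheta'|^2 .
\end{equation}
Also $D(\vartheta,\vartheta')+D(\vartheta',\vartheta)=(\E_\vartheta-\E_{\vartheta'})[V(W|\vartheta')-V(W|\vartheta)]$, and the integrand is bounded by $C|\vartheta-\vartheta'|$. Hence the two gamma laws satisfy
\begin{equation}\label{E:tv}
\TV(g_\vartheta,g_{\vartheta'})\ge c|\vartheta-\vartheta'| .
\end{equation}

For the lower bounds we use the standard two-point argument \citep[see][]{CGR18}. Suppose that $G\in\mathcal C_\epsilon(\bt)$, $G'\in\mathcal C_\epsilon(\bt')$ and $\TV(G,G')\le\epsilon$. Then $(1-\epsilon)\max(G,G')$ has mass at most one, and any probability measure above it lies in both $\mathcal N_\epsilon(\bt)$ and $\mathcal N_\epsilon(\bt')$. If $\bt,\bt'\in\Theta_A$, the minimax bias is therefore at least $L(\bt,\bt')/2$.

\subsection{Proof of Theorem \ref{T:est}}

Let $W_{ti}$ be the clean gaps. For a list of alignments $\bm b$, write $\sum_{\bm b}$ for the sum over $t$ and $(i,j)\in b_t$. Put $Q(\bm b,\bt')=\sum_{\bm b}|\vartheta_j'-\vartheta_i|^2$.

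\begin{lemma}\label{L:dev}
Let $\phi(w|\vartheta)$ be $L_0$-Lipschitz in $\vartheta$ for every $w$, and let $\gamma>0$. Let $Z(\bm b,\bt')$ be the sum $\sum_{\bm b}\{\phi(W_{ti}|\vartheta'_j)-\phi(W_{ti}|\vartheta_i)\}$ minus its expectation. With probability at least $1-e^{-x}$, for all $\bm b$ and all $\bt'\in\Theta_{2A}$,
\[
|Z(\bm b,\bt')|\le\gamma Q(\bm b,\bt')+C(A,L_0,\gamma)\{\pen(m(\bm b))+d\log(en)+x\}.
\]
\end{lemma}

\begin{proof}
For fixed $(\bm b,\bt')$ the summands are independent. Hoeffding's inequality and $(\gamma Q+z)^2\ge4\gamma Qz$ give
\[
P(|Z|>\gamma Q+z)\le2e^{-2\gamma z/L_0^2}.
\]
A list of defect $m$ is determined by its unmatched indices on the two sides, so there are at most $\binom Nm^2\le e^{2\pen(m)}$ such lists. A grid of mesh $1/n$ in $\Theta_{2A}$ has at most $(Cn)^{d+1}$ points. Choose $z$ so that $2\gamma z/L_0^2=3\pen(m)+(d+1)\log(Cn)+x+2$. Since $\pen(m)\ge m$, the union bound over lists and grid points is at most $e^{-x}$. Rounding $\bt'$ to the grid changes $Z$ and $Q$ by at most $CN/n=Cd$.
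\end{proof}

\noindent\emph{The shapes.} Removing a point destroys at most two clean gaps, and inserting one destroys at most one. The surviving gaps keep their order. Hence some list $\bm a^0$, of defect $m_0\le3\epsilon N$, matches observed gaps to clean gaps of the same value.

Let $(\widehat\bt,\widehat{\bm a})$ be a minimizer, with defect $\widehat m$. Let $\bm b$ pair a clean index $i$ with a fitted index $j$ when $\bm a^0$ and $\widehat{\bm a}$ assign them to the same observed gap. At most $m_0$ pairs of $\widehat{\bm a}$, and at most $\widehat m$ pairs of $\bm a^0$, have no counterpart in $\bm b$. Since $\pen$ is increasing and concave on $[0,N]$,
\[
\pen(m(\bm b))\le\pen(m_0)+\pen(\widehat m),\qquad \pen(m_0)\le3N\epsilon\log(e/\epsilon).
\]
Comparing the minimizer with $(\bt,\bm a^0)$ and using the boundedness of $V$ gives
\[
\sum_{\bm b}\{V(W_{ti}|\widehat\vartheta_j)-V(W_{ti}|\vartheta_i)\}\le\Lambda\{\pen(m_0)-\pen(\widehat m)\}+(m_0+\widehat m)\sup|V|.
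\]
Write $Q=Q(\bm b,\widehat\bt)$. Apply Lemma~\ref{L:dev} with $\phi=V$ and $\gamma=c_0/2$, and use \eqref{E:quad}. For some $C_0=C_0(A,\beta)$ we obtain
\[
\tfrac12c_0Q+(\Lambda-C_0)\pen(\widehat m)\le(\Lambda+C_0)\pen(m_0)+C_0\{d\log(en)+x\}.
\]
With $\Lambda_0=C_0+1$ it follows that
\begin{equation}\label{E:Q}
Q+\pen(m(\bm b))\le CN\rho .
\end{equation}
Use each $b_t$ in the definition of $\ed$ and average over $t$. The Cauchy--Schwarz inequality gives $\ed(\bd,\widehat\bd)\le\sqrt{Q/N}+m(\bm b)/N$. As $\ed\le1$, this proves the first bound.

\medskip\noindent\emph{The rate.} We may assume that $\rho$ is below a small constant, since otherwise the claim is trivial. Then \eqref{E:Q} shows that $\bm b$ has at least $N/2$ pairs and that $\widehat\lambda$ is interior. Define
\[
\psi(w|\vartheta)=\partial_\lambda V(w|\vartheta)-\frac{J_{12}(\vartheta)}{J_{11}(\vartheta)}\,\partial_\delta V(w|\vartheta).
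\]
This function is bounded and Lipschitz in $\vartheta$. Taylor's formula gives
\begin{equation}\label{E:orth}
\E_\vartheta\psi(W|\vartheta')=s(\vartheta)(\lambda'-\lambda)+O(|\vartheta'-\vartheta|^2),\qquad s=J_{22}-J_{12}^2/J_{11}\ge c .
\end{equation}
With $\widehat{\bm a}$ held fixed, the derivative of \eqref{E:obj} vanishes in $\lambda$ and in every $\delta_j$ for which $\widehat\delta_j$ is interior. A boundary value $\widehat\delta_j$ is at distance at least $1/(2A)$ from every true shape, so at most $m_0+CQ$ pairs of $\widehat{\bm a}$ involve one. Therefore
\[
\Big|\sum_{\bm b}\psi(W_{ti}|\widehat\vartheta_j)\Big|\le C(m_0+Q)\le CN\rho .
\]
Hoeffding's inequality for the sum over all $N$ clean gaps gives, with probability at least $1-2e^{-x}$,
\[
\Big|\sum_{\bm b}\psi(W_{ti}|\vartheta_i)\Big|\le C\{\sqrt{Nx}+m(\bm b)\}.
\]
Subtract the two sums and apply Lemma~\ref{L:dev} with $\phi=\psi$ and $\gamma=1$. By \eqref{E:Q} and \eqref{E:orth}, we get $cN|\widehat\lambda-\lambda|\le C(N\rho+\sqrt{Nx})$.\qed

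\subsection{A Coupling of Two Ordered Gamma Models}

Let $\ell=2^K$ with $K\ge1$, and let $p=3\ell^2$. Given $\eta>0$ and signs $\bm s\in\{\pm1\}^{\ell^2}$, define a shape vector $\bd(\bm s)$ of length $p$ as follows. For $b=1,\ldots,\ell$, write down a \emph{buffer} of $\ell$ shapes equal to one, followed by a \emph{signal block} of $\ell$ shapes $1+\eta s_i$, using the signs in order. End with a buffer of $\ell^2$ ones.

\begin{lemma}\label{L:hide}
There are absolute constants $c_1,C_1>0$ with the following property. For $\eta=c_1/\sqrt{\ell K}$, there are signs $\bm s$ and a coupling of $\bm X\sim P_{(\bm1,1)}$ and $\bm X'\sim P_{(\bd(\bm s),1)}$ in dimension $p$ such that $X_p=X'_p$ and $\E|\bm X'\setminus\bm X|\le C_1\ell K$.
\end{lemma}

The proof inserts a few points into the buffers of $\bm X'$ so that the ranks of the signal gaps become hard to predict. The enlarged configuration is then close to Poisson in relative entropy.

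\begin{proof}
\emph{Step 1: an unpredictable shift.} Attach independent variables $U_I$, uniform on $[0,1]$, to the dyadic subintervals $I$ of $\{1,\ldots,\ell\}$. Set
\[
\sigma_b=\Big\lfloor\sum_{i\le b}\sum_{I\ni i}U_I\Big\rfloor,\qquad 0\le b\le\ell .
\]
Put $m_b=\sigma_b-\sigma_{b-1}\in\{0,\ldots,K+1\}$ for $1\le b\le\ell$. Put $M=(K+1)\ell$ and $m_{\ell+1}=M-\sigma_\ell$.

The set $\{b+1,\ldots,b+t\}$ contains a dyadic interval $I$ with $|I|\ge t/4$. The variable $U_I$ does not enter $\sigma_1,\ldots,\sigma_b$, and it enters the sum defining $\sigma_{b+t}$ with coefficient $|I|$. Given all the other variables, $\sigma_{b+t}$ thus takes any one value with probability at most $4/t$.

Let $\sigma'$ be an independent copy, and let $L=\#\{b\ge1:\sigma_b=\sigma'_b\}$. Successive conditioning gives $\E\binom Lq\le(\sum_{t\le\ell}4/t)^q\le(8K)^q$. Hence
\begin{equation}\label{E:meet}
\E(1+z)^L\le2\qquad\text{for }0\le z\le1/(16K).
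\end{equation}

\emph{Step 2: inserting the points.} Draw $\bm X'$ and $\sigma$ independently, and put $m_b$ independent uniform points in the interval covered by the $b$th buffer. Let $\nu$ be the law of the resulting $p+M$ gaps. Define $\nu_0$ in the same way, except that the $b$th buffer, of original size $l$, is replaced by $l+m_b$ independent standard exponential gaps. Let $\pi$ be the law of $p+M$ independent standard exponentials.

Condition on $\sigma$. Under both $\nu$ and $\nu_0$, the buffers and signal gaps are independent, and each buffer is its total length times an independent flat Dirichlet vector. That length has gamma shape $l$ under $\nu$ and $l+m_b$ under $\nu_0$. The divergence between these two gamma laws is
\[
\log\Gamma(l+m_b)-\log\Gamma(l)-m_b(\log\Gamma)'(l)\le m_b^2/l ,
\]
because $(\log\Gamma)''\le2/l$ on $[l,\infty)$. Summing over the buffers and using convexity,
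\begin{equation}\label{E:buf}
\KL(\nu\|\nu_0)\le2(K+1)^2 .
\end{equation}

\emph{Step 3: a second moment.} Given $\sigma$, the law $\nu_0$ is a product measure, with the $b$th signal block moved $\sigma_b$ places to the right. The density of a signal gap relative to the exponential law is $w^{\eta s_i}/\Gamma(1+\eta s_i)$. Therefore
\[
1+\chi^2(\nu_0\|\pi)=\E_{\sigma,\sigma'}\prod_{(i,i')}\Psi(s_i,s_{i'}),\qquad
\Psi(u,v)=\frac{\Gamma(1+\eta u+\eta v)}{\Gamma(1+\eta u)\Gamma(1+\eta v)} .
\]
The product runs over the pairs of signal indices such that $i$ under $\sigma$ and $i'$ under $\sigma'$ occupy the same place. These pairs define a strictly increasing partial map $i\mapsto i'$. Its graph is a disjoint union of loops and simple paths, with exactly $\ell L$ loops.

Now average over independent uniform signs. We have $\Psi(u,v)=1+(\log\Gamma)''(1)\eta^2uv+O(\eta^3)$, so a loop contributes at most $e^{C\eta^2}$. Regard $\Psi$ as the kernel of an operator on $L^2(\{\pm1\})$. Its average over $(u,v)$ is even in $\eta$. In the orthonormal basis $\{1,u\}$, its matrix is therefore
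\[
\begin{pmatrix}1+O(\eta^4)&O(\eta^3)\\O(\eta^3)&O(\eta^2)\end{pmatrix},
\]
which has norm at most $e^{C\eta^4}$. A path with $r$ edges contributes $\langle1,\Psi^r1\rangle\le e^{Cr\eta^4}$, and there are at most $\ell^2$ edges in all. For $c_1$ small enough, \eqref{E:meet} gives
\[
\E_{\bm s}[1+\chi^2(\nu_0\|\pi)]\le e^{C\eta^4\ell^2}\,\E e^{C\eta^2\ell L}\le4 .
\]
The event $\sum_is_i=0$ has probability at least $1/(2\ell)$. We may thus fix $\bm s$ with $\sum_is_i=0$ and $1+\chi^2(\nu_0\|\pi)\le8\ell$.

Apply the entropy inequality $\E_\nu f\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^f$ to $f=\log(d\nu_0/d\pi)$. With \eqref{E:buf} this yields
\begin{equation}\label{E:KL}
\KL(\nu\|\pi)\le2\KL(\nu\|\nu_0)+\log(8\ell)\le CK^2 .
\end{equation}

\emph{Step 4: from entropy to common points.} Marton's inequality states that a law $\mu$ on $[0,1]^r$ and a product law $\mu_0$ can be coupled so that the expected number of differing coordinates is at most $\{r\KL(\mu\|\mu_0)/2\}^{1/2}$; see \citet{M86} and \citet[Chapter~8]{BLM13}.

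Take the partial sums of the $p+M$ gaps, divide them by the total, discard the last one and permute the rest at random. Under $\pi$ this produces independent uniform variables, and the operation does not increase $\KL$. By \eqref{E:KL}, the normalized enlarged configuration can be coupled with $p+M-1$ independent uniforms so that the expected number of differing coordinates is at most $C\ell K$. Keep the first $p-1$ uniforms, which loses at most $M$ further points.

Since $\sum_is_i=0$, the total $X'_p$ has gamma shape $p$. It is independent of the normalized configuration, so the coupling can be built independently of it. Sort the $p-1$ uniforms, append $1$ and multiply by $X'_p$. The result is a vector $\bm X\sim P_{(\bm1,1)}$ with $X_p=X_p'$ and $\E|\bm X'\setminus\bm X|\le C\ell K+M$.
\end{proof}

\subsection{Proof of Theorem \ref{T:minimax}}

\noindent\emph{Upper bounds.} Let $\bm T(G)$ be any $\bt'\in\Theta_A$ with $G\in\mathcal N_\epsilon(\bt')$. It suffices to bound the distance between $\bt$ and $\bt'$ when $G$ lies in both neighbourhoods. Such a $G$ is within $(d+1)\epsilon$ of both $P_{\bt}$ and $P_{\bt'}$ in total variation, so \eqref{E:tv} gives the bound in \eqref{E:a}.

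A sample from $G$ can be realized by altering a sample from either model. With probability tending to one as $n\to\infty$, at most $3\epsilon nd$ cells are altered. Apply Theorem~\ref{T:est} to both models with $x=3$. For large $n$, both conclusions hold for some sample. The triangle inequality and $n\to\infty$ give the bounds in \eqref{E:b} and \eqref{E:c}.

\medskip\noindent\emph{Lower bound in \eqref{E:c}.} This follows from Example~\ref{X:pois} with $\lambda=1$.

\medskip\noindent\emph{Lower bound in \eqref{E:b}.} In Lemma~\ref{L:hide}, take the least $K\ge1$ with $C_1\ell K\le\epsilon p/8$. Then $\ell\asymp\epsilon^{-1}\log(1/\epsilon)$ and $\eta\asymp\sqrt\epsilon/\log(1/\epsilon)$. For small $\epsilon$ we have $p\le d$.

Let $\bt=(\bm1,1)$. Let $\bt'$ have rate one and shapes formed by $\lfloor d/p\rfloor$ copies of $\bd(\bm s)$, followed by ones. At least $d/6$ of these shapes equal $1\pm\eta$. In any alignment with $\bm1$, each of them costs at least $\eta$. Hence $\ed(\bd,\bd')\ge\eta/6$.

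Concatenate independent copies of the coupling, and use identical gaps for the remaining coordinates. Each copy has the same total length in the two rows, so common points remain common. Thus $R=|\bm X'\setminus\bm X|$ is a sum of independent variables in $[0,p]$, with $\E R\le\epsilon d/8$.

Draw $B$ independently of $(\bm X,\bm X')$. Define $B'$ by giving each common point its status under $B$, and using fresh coins for the other points of $\bm X'$. Then $B'$ has the required law and is independent of $\bm X'$. The two sets of retained points have a union of size at most $d-|B|+R$. If $R\le|B|$, let both contaminated rows equal this union, padded with zeros to length $d$. Otherwise leave both rows unchanged. By Chernoff's bounds, the resulting laws satisfy
\[
\TV(G,G')\le P(R>\epsilon d/2)+P(|B|<\epsilon d/2)\le2e^{-c\epsilon d/p}\le\epsilon
\]
for $d\ge\epsilon^{-4}$ and small $\epsilon$. The two-point argument now applies.

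\medskip\noindent\emph{Lower bound in \eqref{E:a}.} We construct a pair that differs in both $\delta_j$ and $\delta_{j+1}$, so we may assume $j<d$. For $0<\eta\le1/4$, let $(\delta_j,\delta_{j+1})$ equal $(1-\eta,1+\eta)$ under $\bt$ and $(1+\eta,1-\eta)$ under $\bt'$. All other parameters equal one.

The points other than $X_j$ have the same joint law in both models. They are independent of $U=W_j/(W_j+W_{j+1})$, which has a beta density $f$ under $\bt$ and the density $\bar f(u)=f(1-u)$ under $\bt'$. Put
\[
q=1-(1-\epsilon)^{d-1},\qquad r=\min\{(f-\bar f)_+,\,qf\},\qquad \bar r(u)=r(1-u).
\]
Contaminate $P_{\bt}$ as follows. If $B\setminus\{j\}\ne\emptyset$, then with probability $r(U)/\{qf(U)\}$ replace the first cell of $B\setminus\{j\}$ by $X_{j-1}+\bar U(X_{j+1}-X_{j-1})$. Here $X_0=0$ and $\bar U$ is drawn from the density $\bar r/\int\bar r$. In all other cases change nothing. Contaminate $P_{\bt'}$ in the same way with $(f,r)$ and $(\bar f,\bar r)$ exchanged.

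The altered rows contribute the same measure in both models. Indeed, they contain two split points with joint sub-density $r(u)\bar r(\bar u)/\int r$, independent of the other points and of the index removed. In the unaltered rows, $U$ has sub-density $f-r$ or $\bar f-\bar r$. With $Z=\log\{(1-U)/U\}$ we have $\bar f/f=e^{-2\eta Z}$, so
\[
\TV(G,G')\le\int\{(1-q)f-\bar f\}_+\le\E_f(2\eta Z-q)_+\le2\eta\,e^{-q/(4\eta)}\E_fe^{Z/2}.
\]
For $\eta\le1/4$, we have $\E_fe^{Z/2}\le C_2$ with an absolute constant $C_2\ge e$. The choice $\eta=q/\{4\log(C_2/\epsilon)\}$ makes the bound at most $\epsilon$. Hence $\mathcal B_j\ge\eta$, and $q\ge c\min(1,\epsilon d)$.\qed

\subsection{Proof of Theorem \ref{T:comp} and Corollary \ref{C:comp}}

In this subsection constants may depend on $\epsilon$, $k$ and $\kappa$. Take a Poisson process of rate $\kappa$. Independently of it, take binary marks $\xi=(\xi_i)_{i\ge1}$ with $\E\xi_i=1/\kappa$, such that the pairs $(\xi_{2i-1},\xi_{2i})$ are independent and identically distributed. The $i$th Poisson point receives the mark $\xi_i$. Let $X_1<X_2<\cdots$ be the points with mark one. Given $\xi$, the first $d$ of them have law $P_{\bt(\xi)}$, where the rate is $\kappa$ and the shapes are the spacings of the marked indices.

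\medskip\noindent\emph{The contamination.} Delete each $X_j$, $j\ge1$, independently with probability $\epsilon$. Feed the retained points into a queue served at times $h,2h,\ldots$, where $h=1+\epsilon/2$. At slot $j$, let $Z_j$ be the earliest unused retained point in $[0,jh]$. If there is none, call the slot \emph{idle} and put $Z_j=jh$. Put $Z_j=0$ for $j\le0$. The sequence $(Z_j)$ is nondecreasing.

Let $U$ be independent and uniform on $\{1,\ldots,\lfloor\sqrt d\rfloor\}$, and set $Y^*_j=Z_{j-U}$ for $j\le d$. Let $\bm Y=\bm Y^*$ if this vector contains all retained points among $X_1,\ldots,X_d$, and let $\bm Y=(X_1,\ldots,X_d)$ otherwise. The conditional law $G^\xi$ of $\bm Y$ belongs to $\mathcal C_\epsilon(\bt(\xi))$. With $\bar G=\E G^\xi$, we claim that
\begin{equation}\label{E:ann}
\max_{|S|\le k}\E\TV(G^\xi_S,\bar G_S)\to0 .
\end{equation}

\medskip\noindent\emph{Localization.} All probabilities in this step include the average over $\xi$. Suppose that slots $i+1,\ldots,j$ are busy and that slot $i$ is idle or $i=0$. Then $(ih,jh]$ contains at least $j-i$ retained points. The expected number is $(1-\epsilon)h(j-i)\le(1-\epsilon/2)(j-i)$. A Poisson tail bound, followed by Hoeffding's inequality for the pairs of thinned marks, bounds the probability by $Ce^{-c(j-i)}$. Summing over $i$ gives, for integers $j>R\ge1$,
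\begin{equation}\label{E:busy}
P(\text{slots }j-R,\ldots,j\text{ are all busy})\le Ce^{-cR}.
\end{equation}

Since $X_d/d\to1$ in probability, \eqref{E:busy} shows that, with probability tending to one, some slot between $d-2\sqrt d$ and $d-\sqrt d$ is idle and is served after time $X_d$. Hence $P(\bm Y\ne\bm Y^*)\to0$.

Let $Z_j^R$ be the output at slot $j$ of the queue fed only by the retained points in the window $((j-R)h,jh]$. This queue is idle whenever the full queue is, and the two agree from any such slot in $[j-R,j]$ onwards. So $P(Z_j\ne Z_j^R)\le Ce^{-cR}$.

\medskip\noindent\emph{Averaging.} Fix $R$ and $S$. Except with probability $O(d^{-1/4})$, every $j-U$ with $j\in S$ is either nonpositive or at least $d^{1/4}$. Condition on such a $U$ and on the Poisson points after time $t_0=(d^{1/4}-R)h$. These are independent of $\xi$.

The Poisson points in the at most $k$ relevant windows have indices $N_0+i$, $i\in F$. Here $F$ is fixed by the conditioning, and $N_0$ is an independent Poisson variable with mean $\kappa t_0$. By Markov's inequality, $|F|\le R^2$ except with probability $C/R$. The localized version of $\bm Y_S$ is a function of the pattern $(\xi_{N_0+i})_{i\in F}$ and of independent deletion coins.

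Given $\xi$, a pattern $z$ has probability
\[
\sum_{m\ge0}P(N_0=m)\,\bm1\{(\xi_{m+i})_{i\in F}=z\}.
\]
The indicators for $m$ and $m'$ are independent unless $m-m'\in F-F+\{-1,0,1\}$. The variance of this sum over $\xi$ is thus at most $3|F|^2\max_mP(N_0=m)$, which tends to zero. Summing over the at most $2^{R^2}$ patterns and restoring the excluded events gives
\[
\limsup_{d\to\infty}\max_{|S|\le k}\E\TV(G^\xi_S,\bar G_S)\le C(e^{-cR}+1/R).
\]
Letting $R\to\infty$ proves \eqref{E:ann}. In particular $\E\Delta_w(G^\xi,\bar G)\to0$.

\medskip\noindent\emph{Part (b).} Take independent marks. Averaged over $\xi$, the marked points form a Poisson process of rate one, so $\bar G\in\mathcal C_\epsilon(\bm1,1)$. Take $G=\bar G$ and $G'=G^\xi$, where $\xi$ makes $\Delta_w(G^\xi,\bar G)$ at most its mean.

\medskip\noindent\emph{Part (a).} Use the construction with $\kappa=2$, each pair of marks being $(1,0)$ or $(0,1)$ with equal probability. The shape vector is then uniform on a set of $2^d$ sequences in $\{1,2,3\}^d$. For independent copies $\xi,\xi'$, we have $\Delta_w(G^\xi,G^{\xi'})\to0$ in probability. Edit distance below $1/20$ would force a common subsequence of length $d-m$, where $m=\lfloor d/20\rfloor$. This has probability at most $\binom dm^23^m2^{-d}\to0$. Suitable $\xi,\xi'$ therefore exist.\qed

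\begin{proof}[Proof of Corollary \ref{C:comp}]
Take $G,G'$ from part (a). Let $\bt_1=\bm T(G')$ and $\bt_2=\bm T((1-\epsilon)G+\epsilon P_{\bt_1})$. The two arguments lie in $\mathcal N_\epsilon(\bt')$ and $\mathcal N_\epsilon(\bt)$, respectively. Minimality of $\bt_2$, and then of $\bt_1$, gives
\[
\epsilon\,\omega(\ed(\bd_1,\bd_2))\le(1-\epsilon)\{M(\bt_1|G)-M(\bt_2|G)\}\le2\Delta_w(G,G')\to0 .
\]
Thus $\ed(\bd_1,\bd_2)\to0$, while $\ed(\bd,\bd')\ge1/20$. One of the two errors is at least $1/40-o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{P:half}}

Assume $\lambda\le\lambda'$. Let $W,W'$ be gamma variables with these rates and with shapes $\alpha,\alpha'\ge1$. Let $f,\bar f$ be the densities of $\sqrt W$ and $\sqrt{W'}$. Stirling's bound $\Gamma(\alpha)\ge\sqrt{2\pi}\,\alpha^{\alpha-1/2}e^{-\alpha}$ gives $\sup f\le\sqrt{2e\lambda/\pi}$. With $z_0=\sqrt{\alpha'/\lambda'}$, we also have
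\[
\E(\sqrt{W'}-z_0)^2\le\operatorname{Var}(W')/z_0^2=1/\lambda'.
\]
The Cauchy--Schwarz inequality with the weight $1+\lambda'(z-z_0)^2$ then gives $\int\bar f^{1/2}\le\sqrt{2\pi}\,\lambda'^{-1/4}$. The Hellinger affinity of the two laws is therefore at most $3(\lambda/\lambda')^{1/4}$.

Couple $\bm X\sim P_{\bt}$ and $\bm X'\sim P_{\bt'}$ through a common contaminated row, and put $\gamma=1-2\epsilon$. For large $d$, with probability at least $\gamma/2$, the row is a casewise outlier in neither description and $|B|,|B'|\le(\epsilon+\gamma/4)d$. On this event $\bm X$ and $\bm X'$ share at least $m=\lceil\gamma d/2\rceil$ points.

Fix index sets $I,I'$ of size $m$. Under any coupling, $P(\bm X_I=\bm X'_{I'})$ is at most the affinity of the laws of these subvectors. Their increments are independent gamma variables with shapes at least one, so the affinity is at most $\{3(\lambda/\lambda')^{1/4}\}^m$. There are at most $4^d$ choices of $(I,I')$. For large $d$ it follows that
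\[
2^{-d}\le\gamma/2\le4^d\{3(\lambda/\lambda')^{1/4}\}^m .
\]
Hence $\log(\lambda'/\lambda)\le4\log3+(8\log8)/\gamma\le22/\gamma$.\qed

\end{document}
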